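# Iterated-Logarithm Limits on Sparse and Quantized Communication in Distributed Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network observe independent streams of private signals and must identify the true state among $m$ hypotheses, each knowing only its own likelihoods. We determine how few messages they need to keep pace with a centralized Bayesian observer. We assume reliable synchronous links, and beliefs that are calibrated, in that they rarely give the truth a small weight. Our first result is a doubly logarithmic law. On a tree whose links are always available, lagging the centralized log-belief trend by $O(t^\rho)$, $1/2<\rho<1$, takes $(\kappa+o(1))\log\log t$ finite-precision messages per directed link by time $t$, where $1/\kappa=\log\big(1+\frac{1}{(m-1)(1-\rho)}\big)$. The lower bound holds for every calibrated protocol and almost every likelihood model, and a one-bit rule attains it. Our second result concerns lags of order $\sqrt{2t\log\log t}$ on any connected graph. With $O((\log t)^\beta)$ messages, $0<\beta<1$, the best possible constant is exactly $\max\{\|\sigma\|_2,\sqrt{1-\beta}\,\|\sigma\|_1\}$, where $\sigma$ lists the standard deviations of the agents' log-likelihood ratios. Hence $n$ informative agents with identical likelihoods need $(\log t)^{1-1/n+o(1)}$ messages to match the centralized law of the iterated logarithm, even if messages are real-valued.

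## I. Introduction

A battery-powered sensor pays for every transmission, and each transmission carries only a few bits. Both constraints matter in distributed inference, where agents with partially informative signals must cooperate to identify an unknown state. The standard linear, log-linear and min-based rules [1]–[4] exchange real-valued belief vectors at every time-step.

Mitra, Richards, Bagchi and Sundaram [5] showed that much of this traffic can be removed. Their event-triggered rule rejects each false hypothesis at a rate no smaller than the largest relative entropy in the network, even if the gaps between permitted transmissions grow polynomially. Their quantized rule learns exponentially fast with one bit per hypothesis. They conjecture that this precision is necessary. They also note that tuning their quantizer for full speed requires some knowledge of the other agents' relative entropies.

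These are guarantees for particular algorithms, and they leave the converse question open. *How many messages must any protocol send for its beliefs to decay almost as fast as those of a centralized observer?*

### A. Contributions

The centralized posterior on a false hypothesis decays roughly as $e^{-Kt}$, where $K$ is the sum of the agents' relative entropies. We write an agent's belief as $e^{-Kt+\Delta_t}$ and call $\Delta_t$ its *lag*. We restrict attention to calibrated protocols, a class that contains the rules of [5]. Two separate obstructions limit the lag.

The first is that the agents do not know each other's likelihoods. Theorem 2 shows that, for almost every model, finitely many finite-precision messages cannot attain the rate $K$. It also gives an explicit lower bound of order $\log\log t$, across every cut, for a lag of $t^\rho$. The one-bit rule of Section III matches this bound, including its constant, on every link of a tree (Theorem 1). On other graphs, the total counts agree within a factor of two. The constant grows linearly with the number of hypotheses and with the degree of the polynomial schedule.

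The second obstruction is statistical. When the network is silent, a calibrated agent must allow for every agent being unlucky at once. Theorem 4 turns this into a lower bound that holds even with known likelihoods and unlimited precision. The one-bit rule of Section V matches it when the gaps between permitted transmissions grow at most linearly (Theorem 3).

For a fixed graph, almost every model, and communication permitted at every step, the results are as follows. Here $\phi(t)=\sqrt{2t\log\log t}$.

| Permitted lag | Messages needed by time $t$ |
|---|---|
| $O(t^\rho)$, $\ 1/2<\rho<1$ | $\Theta(\log\log t)$ |
| $(c+o(1))\phi(t)$, $\ c\ge\Vert\sigma\Vert_1$ | $\Theta(\log\log t)$ |
| $(c+o(1))\phi(t)$, $\ \Vert\sigma\Vert_2\le c<\Vert\sigma\Vert_1$ | $(\log t)^{1-c^2/\Vert\sigma\Vert_1^2+o(1)}$ |
| $(c+o(1))\phi(t)$, $\ c<\Vert\sigma\Vert_2$ | impossible |

### B. Related Work

Besides [5], communication-efficient learning rules have used switching [6], geometric schedules [7], and compressed beliefs [8]. Sundaram and Mitra [9] showed that finitely many bits suffice for eventually identifying the truth. Their beliefs can put zero mass on the true state, so they are not calibrated. Both [9] and Scala et al. [10] observe that an unconstrained rejection rate can be inflated at will, and [10] therefore studies error probabilities. Calibration is another way to exclude such inflation, which we borrow from anytime-valid inference [11]. We know of no earlier lower bound that relates the number of messages to the decay of beliefs for arbitrary calibrated protocols.

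Our constructions use several known ideas. Encoding data in silence and timing is classical in synchronous computing [12] and has been studied in event-triggered control [13]. Local thresholds that trigger a global poll come from distributed monitoring [14], [15]. One-bit level-triggered messages appear in decentralized sequential testing [16].

Our first lower bound combines Kraft-type weights with the Borel–Cantelli lemma, in the spirit of Rissanen's converse for almost every parameter [17]. The second uses the rectangle property of communication protocols [18].

## II. Model and Problem Formulation

**Network Model:** The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, are the vertices of a connected undirected graph $\mathcal G$. They know $\mathcal G$ and share a clock. Links are reliable.

**Observation Model:** The hypothesis set $\Theta$ has $m\ge2$ elements. Under the law $\mathbb P^\theta$, agent $v$ observes signals $s_{v,1},s_{v,2},\dots$ with distribution $l_v(\cdot|\theta)$, independently across time and agents. Each signal space is finite with at least two elements, and all likelihoods are positive. The collection of likelihoods is called the *model*. The true state is $\theta^\star$.

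**Assumption 1 (Global Identifiability).** For all $\theta\ne\theta'$, some agent $v$ has $l_v(\cdot|\theta)\neq l_v(\cdot|\theta')$.

For an ordered pair $(\theta',\theta)$, define
$$L_{v,t}(\theta',\theta)=\sum_{k=1}^t\log\frac{l_v(s_{v,k}|\theta')}{l_v(s_{v,k}|\theta)}.$$
Let $K_v(\theta',\theta)$ and $\sigma_v(\theta',\theta)$ be the mean and standard deviation of one summand under $\mathbb P^{\theta'}$. Thus $K_v$ is a relative entropy, and $\sigma_v>0$ if and only if $K_v>0$. We omit the pair when it is clear.

The *deficit* of agent $v$ is $D_{v,t}=tK_v-L_{v,t}$. We write $L_t$, $K$ and $D_t$ for the sums over all agents, and $\sigma=(\sigma_v)_{v\in\mathcal V}$. Logarithms are natural unless a base is shown.

**Communication Model:** As in [5], transmissions are confined to a schedule $\mathbb I=\{t_1,t_2,\dots\}$. We take $t_1=1$ and $t_{k+1}-t_k=k^p$ for an integer $p\ge0$. The case $p=0$ permits communication at every step.

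At each $t\in\mathbb I$, an agent sends each neighbor either nothing or a $B$-bit message. In a *protocol*, this choice is a Borel function of:

- the agent's own likelihoods and its signals up to time $t$;
- the messages it received before $t$, with their times and senders;
- a shared random seed, independent of the signals, whose law depends on neither the model nor the state.

At every time $t$, agent $i$ forms a belief $\mu_{i,t}$, a distribution on $\Theta$, from the same data and any messages received at $t$.

Let $N(t)$ count all messages sent by time $t$. For $\mathcal C\subset\mathcal V$, let $N_{\mathcal C}(t)$ count those sent from $\mathcal V\setminus\mathcal C$ into $\mathcal C$.

**Definition 1 (Calibration).** A protocol is *calibrated* if for every model there is $C<\infty$ such that
$$\mathbb P^\theta\big(\mu_{i,t}(\theta)\le\delta\big)\le C\delta\qquad\text{for all } i,\ t,\ \theta\text{ and }\delta>0. \tag{1}$$

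**Remark 1.** Any Bayesian posterior $\pi_t$ with a positive prior satisfies (1), even with an infimum over $t$ inside the probability. This is Ville's inequality for the $\mathbb P^\theta$-martingale $1/\pi_t(\theta)$. The rules of [5] are also calibrated. They only take minima, round upward, and divide by normalizers that are at most one. So no belief on $\theta$ falls below the smallest initial belief or local posterior on $\theta$ seen so far in the network.

**Definition 2 (Lag).** The lag of agent $i$ on $\theta\neq\theta^\star$ is
$$\Delta_{i,t}(\theta)=tK(\theta^\star,\theta)+\log\mu_{i,t}(\theta).$$
Its *lag constant* is $c_i(\theta)=\limsup_{t\to\infty}\Delta_{i,t}(\theta)/\phi(t)$.

Under Assumption 1, the centralized posterior has lag $D_t+O(1)$. By the law of the iterated logarithm, its lag constant is $\|\sigma\|_2$. Our **goal** is to find the fewest messages compatible with a given lag.

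Throughout, "a.s." refers to $\mathbb P^{\theta^\star}$. Constants in almost sure statements may depend on the model and the sample path.

## III. A Learning Rule Based on Timed Pulses

The agents provisionally adopt a candidate hypothesis and stay silent while their signals support it. Meanwhile, they compute the sums $K$ to increasing precision. Every message is a *pulse*, that is, a message with a fixed one-bit payload, sent along a fixed spanning tree. The rule has a parameter $\rho\in[1/2,1)$.

• **Rounds:** Divide $\mathbb I$ into rounds of $2n+2$ consecutive slots. Round $r$ starts at a time $\tau_r$ that is a polynomial in $r$ of degree $p+1$. Hence
$$\tau_r\asymp r^{p+1},\qquad \tau_{r+2}-\tau_r=O\big(\tau_r^{p/(p+1)}\big). \tag{2}$$

The first $n$ slots carry *vetoes*. An agent that vetoes pulses to its tree neighbors in the first slot. Every other agent does so in the slot after it first hears a pulse. All agents thus learn whether anyone vetoed. The cost is one pulse per directed edge if someone did, and nothing otherwise.

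The next $n$ slots carry *alarms* in the same way. The last two slots form the *digit channel* and the *report channel*. Alarms and reports are used only in Section V.

• **Summation:** Suppose each agent holds a vector whose $a$-th coordinate lies in $\{0,\dots,y_a-1\}$. Every partial sum then lies in a known box with $Y=\prod_a(ny_a)$ points.

Root the tree. List the child-to-parent edges by decreasing depth, followed by the parent-to-child edges by increasing depth. Give each directed edge in turn a window of $Y$ rounds. In the window of $(u,w)$, agent $u$ adds its own vector to those received from its tree neighbors other than $w$. It encodes the result in the position of a single pulse, and stays silent if the result is zero.

By induction, $w$ receives the sum over $u$'s side of the edge. After $2(n-1)Y$ rounds, every agent knows the total, and each directed edge has carried at most one pulse.

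• **Attempts:** The rule runs in attempts $\nu=1,2,\dots$, whose candidates $\hat\theta$ cycle through $\Theta$. Within an attempt, all quantities refer to the pairs $(\hat\theta,\theta)$ with $\theta\ne\hat\theta$. A veto ends the attempt, and the next attempt starts in the next round.

Agent $v$ vetoes in the first round of attempt $\nu$ if $\max\{K_v,\sigma_v\}\ge\nu$ for some $\theta$. It also vetoes in any round $r$ in which
$$D_{v,\tau_r}>\tau_r^\rho\quad\text{for some }\theta. \tag{3}$$

• **Digit Channel:** Set
$$\lambda=1+\frac1{(m-1)(p+1)(1-\rho)},\qquad Q_0=0,\qquad Q_j=\lceil\lambda^j\rceil\quad(j\ge1).$$
Each attempt runs stages $j=1,2,\dots$ back to back. Stage $j$ is one summation with two coordinates for each $\theta$. The first is the integer formed by the binary digits in positions $Q_{j-1}+1,\dots,Q_j$ of $K_v/\nu$, taken as zero if that range is empty. The second is the $j$-th binary digit of $\sigma_v/\nu$. Define
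$$K_v^{[j]}=\nu2^{-Q_j}\lfloor2^{Q_j}K_v/\nu\rfloor\le K_v,\qquad \sigma_v^{[j]}=\nu2^{-j}\big(\lfloor2^j\sigma_v/\nu\rfloor+1\big)\ge\sigma_v .$$
After $j$ stages, everyone knows $K^{[j]}=\sum_vK_v^{[j]}$ and $\sum_v\sigma_v^{[j]}$. Let $J(r)$ be the number of stages of the current attempt completed before round $r$.

• **Belief-Update Strategy:** If nobody vetoes in round $r$, then $D_{\tau_r}$ is at most the *margin* $M_r=n\tau_r^\rho$. Every agent can therefore compute the *certificate*
$$\Gamma_r(\theta)=\tau_rK^{[J(r)]}-M_r\ \le\ L_{\tau_r}(\hat\theta,\theta). \tag{4}$$
For $\tau_{r+1}\le t<\tau_{r+2}$, it sets
$$\mu_{i,t}(\theta)=\tfrac1m\exp\big(-\max\{\Gamma_r(\theta),0\}\big),\qquad\theta\ne\hat\theta, \tag{5}$$
and gives the remaining mass to the candidate $\hat\theta$ of round $r$. Beliefs not specified by (5) are uniform.

> **Algorithm 1 (Timed-Pulse Rule).** In round $r$, each agent does the following.
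> 1. Check the veto conditions, and relay any veto.
> 2. If there was a veto, move to the next attempt.
> 3. Otherwise, advance the digit channel by one slot, compute (4), and set beliefs by (5).

• **Intuition:** An error $\varepsilon$ in $K$ adds $\varepsilon t$ to the lag. By time $t$, the agents therefore need about $(1-\rho)\log_2t$ digits of each of $m-1$ numbers. A pulse sent around time $t$ carries about $(\log_2t)/(p+1)$ bits in its position. Each pulse thus multiplies the number of known digits by $\lambda$, and the next one is not needed until time $t^\lambda$.

## IV. Theoretical Guarantees for Algorithm 1 and a Matching Lower Bound

Proofs for this section are in Appendix B. For $d\ge1$, define
$$\kappa(d,p,\rho)=\left[\log\left(1+\frac{1}{d(p+1)(1-\rho)}\right)\right]^{-1}.$$

**Theorem 1.** *Let $1/2<\rho<1$ and $\rho\ge p/(p+1)$. Algorithm 1 is calibrated with $C=m^2$. Under Assumption 1, it guarantees the following a.s.*

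- ***(Lag):** $\Delta_{i,t}(\theta)\le O(t^\rho)$ for every $i$ and every $\theta\ne\theta^\star$. In particular, $\mu_{i,t}(\theta^\star)\to1$.*
- ***(Messages):** Each directed edge of the spanning tree carries at most $\kappa(m-1,p,\rho)\log\log t+O(1)$ pulses by time $t$.*
- ***(Uninformative agents):** A directed tree edge carries finitely many pulses if every agent $v$ on its sending side has $K_v(\theta^\star,\theta)=0$ for all $\theta$.*

The next result shows that the constant $\kappa$ cannot be lowered.

**Theorem 2.** *Consider any calibrated protocol with $B<\infty$. Fix $\theta^\star$, a set $\mathcal C\subsetneq\mathcal V$, an agent $i\in\mathcal C$, and a set $\Theta'$ of $d\ge1$ false hypotheses. For each $\theta\in\Theta'$, pick an agent $v_\theta\notin\mathcal C$, with repetitions allowed. Fix all likelihoods except the $d$ distributions $l_{v_\theta}(\cdot|\theta)$. For Lebesgue-almost every choice of these distributions, the following implications hold a.s.*

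*(i) If $\Delta_{i,t}(\theta)\le o(t)$ for all $\theta\in\Theta'$, then $N_{\mathcal C}(t)\to\infty$.*

*(ii) If $1/2\le\rho<1$ and $\Delta_{i,t}(\theta)\le t^{\rho+o(1)}$ for all $\theta\in\Theta'$, then*
$$\liminf_{t\to\infty}\frac{N_{\mathcal C}(t)}{\log\log t}\ge\kappa(d,p,\rho).$$

**Corollary 1.** *Let $\rho$ and $p$ be as in Theorem 1, and write $\kappa=\kappa(m-1,p,\rho)$. Consider any calibrated protocol with $B<\infty$ that has the lag guarantee of Theorem 1. For almost every model, it a.s. sends at least $(n\kappa-o(1))\log\log t$ messages by time $t$, while Algorithm 1 sends at most $2(n-1)\kappa\log\log t+O(1)$. If $\mathcal G$ is a tree, the protocol sends at least $(\kappa-o(1))\log\log t$ messages on every directed edge.*

We comment on these results in turn.

• **The price of private likelihoods:** If the model were common knowledge, the digit channel could be dropped. If messages were real-valued, one exact summation per attempt could replace it. The $\log\log t$ cost therefore arises from private likelihoods and finite precision together. Raising $B$ to a larger finite value does not change its leading term.

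• **The cost per hypothesis:** We have $\kappa(m-1,p,\rho)\ge(m-1)(p+1)(1-\rho)$. Algorithm 1 shows that a message need not contain a bit for each hypothesis. Nevertheless, the number of messages must scale with the number of hypotheses, which is in the spirit of the conjecture in [5].

• **The cost of sparse schedules:** Polynomial schedules leave the rejection rate in [5] unchanged. For large $m$, they multiply the optimal message count by about $p+1$.

• **The exceptional set:** Theorem 2 cannot hold for every model. A protocol could check with one flood whether all agents have some prescribed likelihoods, and skip the digit channel if they do.

## V. A Learning Rule Based on Alarms

Local thresholds add up linearly, whereas independent fluctuations add in quadrature. To approach the centralized constant $\|\sigma\|_2$, the agents must sometimes pool their deficits. Our second rule has a parameter $\beta\in[0,1)$ that controls how often they do so.

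• **Checkpoints:** For $k\ge k_0$, let $r_k=\lceil\exp(k/\log^2k)\rceil$ and $u_k=\tau_{r_k}$. Since $r_{k+1}-r_k\sim r_k/\log^2k$, we can fix $k_0\ge3$, depending only on $n$ and $m$, such that
$$r_{k+1}-r_k\ge2(n-1)\big(n(2k+1)\big)^{m-1}\qquad(k\ge k_0). \tag{6}$$
We also have
$$\log u_k\asymp\frac k{\log^2k},\qquad\log\log u_k\sim\log k,\qquad u_{k+2}-u_k=O\Big(\frac{u_k}{\log^2k}\Big). \tag{7}$$

• **Vetoes:** In place of (3), agent $v$ vetoes in round $r$ if, for some $\theta$ and some $k\ge k_0$ with $r_k\le r\le r_{k+2}$,
$$|D_{v,u_k}|>k\sqrt{u_k}\qquad\text{or}\qquad D_{v,\tau_r}-D_{v,u_k}>\sqrt{u_k}. \tag{8}$$

• **Alarms:** Let $h_k=(1-\beta)\log k+4\log\log k$. If round $r_k$ has no veto, agent $v$ raises an alarm in that round when
$$D_{v,u_k}>\sigma_v^{[J(r_k)]}\sqrt{2u_kh_k}\quad\text{for some }\theta. \tag{9}$$
After an alarm, the agents run one summation on the report channel, starting in round $r_k$. For each $\theta$, agent $v$ contributes $z_v+k$, where $z_v=\lceil D_{v,u_k}/\sqrt{u_k}\rceil$. By (8), $|z_v|\le k$. By (6), the summation ends before round $r_{k+1}$.

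• **Margin:** Define
$$U_k=\begin{cases}\sqrt{u_k}\,\sum_vz_v&\text{after an alarm},\\[2pt] \sqrt{2u_kh_k}\,\sum_v\sigma_v^{[J(r_k)]}&\text{otherwise.}\end{cases}$$
In both cases, $D_{u_k}\le U_k$. Suppose that $r_{k+1}\le r<r_{k+2}$ and that none of the rounds $r_k,\dots,r$ had a veto. Then everyone knows $U_k$, and (8) gives
$$D_{\tau_r}\le M_r:=U_k+n\sqrt{u_k}. \tag{10}$$
Other rounds produce no certificate.

> **Algorithm 2 (Alarm Rule).** Run Algorithm 1 with $\rho=1/2$ and three changes.
> 1. Replace the veto condition (3) by (8).
> 2. At checkpoints, raise alarms by (9), and answer each alarm with a summation.
> 3. Use the margin (10) in the certificate (4).

## VI. Theoretical Guarantees for Algorithm 2 and a Matching Lower Bound

In this section, $\sigma=\sigma(\theta^\star,\theta)$. Proofs are in Appendix C.

**Theorem 3.** *Let $p\in\{0,1\}$ and $0\le\beta<1$. Algorithm 2 is calibrated with $C=m^2$. Under Assumption 1, it guarantees the following a.s.*

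- ***(Lag):** For every $i$ and every $\theta\ne\theta^\star$,*
$$c_i(\theta)\le\max\big\{\|\sigma\|_2,\ \sqrt{1-\beta}\,\|\sigma\|_1\big\}. \tag{11}$$
- ***(Messages):** Each directed edge of the spanning tree carries at most $\kappa(m-1,p,\tfrac12)\log\log t+O((\log t)^\beta)$ pulses by time $t$. If $\beta=0$, the last assertion of Theorem 1 also holds.*

**Theorem 4.** *Fix a model satisfying Assumption 1, and any protocol satisfying (1) for that model. The agents may know the model and may send real-valued messages at every step. For every $i$ and $\theta\ne\theta^\star$, we a.s. have $c_i(\theta)\ge\|\sigma\|_2$. Moreover, a.s. on the event $\{c_i(\theta)<\|\sigma\|_1\}$,*
$$\liminf_{t\to\infty}\frac{\log N(t)}{\log\log t}\ge1-\frac{c_i(\theta)^2}{\|\sigma\|_1^2}.$$

Together, these theorems give the exact trade-off.

**Corollary 2.** *Let Assumption 1 hold, $p\in\{0,1\}$, and $0<\beta<1$. Among calibrated protocols with $N(t)=O((\log t)^\beta)$ a.s., the smallest achievable lag constant is the right side of (11). Among those with $N(t)\le(\log t)^{o(1)}$ a.s., it is $\|\sigma\|_1$. Algorithm 2 attains these values for all agents and false hypotheses simultaneously.*

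• **The cost of matching the centralized observer:** The critical exponent is $1-\|\sigma\|_2^2/\|\sigma\|_1^2$. Since $\|\sigma\|_1\le\sqrt n\,\|\sigma\|_2$, the choice $\beta=1-1/n$ attains the centralized constant in every identifiable model. No smaller exponent works when the agents have identical likelihoods.

• **Precision and topology:** The trade-off in Corollary 2 is the same for pulses on a path and for real numbers on a complete graph.

## VII. An Example

Consider the three-agent path $1-2-3$ of [5], with two hypotheses and $p=0$.

Suppose first that only agent 1 is informative, so that $\|\sigma\|_1=\|\sigma\|_2$. Algorithm 2 with $\beta=0$ attains the centralized lag constant. It sends at most $\log_3\log t+O(1)$ pulses on each of $1\to2$ and $2\to3$, and finitely many upstream. By Theorem 2, the leading term is optimal on both downstream links for almost every likelihood of agent 1. The quantized min-rule of [5] needs $\Omega(t)$ messages on these links for any positive rejection rate, because each message shrinks its quantizer range by a factor of at most $2^B$.

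Now give all three agents the likelihoods of agent 1. With $O(\log\log t)$ messages, the best lag constant is $3\sigma_1$. Reaching the centralized value $\sqrt3\,\sigma_1$ takes $(\log t)^{2/3+o(1)}$ messages.

## VIII. Conclusion

We established two limits on communication in calibrated distributed inference. Private likelihoods and finite precision force order $\log\log t$ messages for almost every model. Independent fluctuations force a power of $\log t$ once the lag constant falls below $\|\sigma\|_1$. One-bit rules attain both limits on the schedules specified above.

The results are asymptotic, and the rules rely on reliable links and a common clock. We have not determined the exact total in Corollary 1 for graphs with cycles, or the $(\log t)^{o(1)}$ factor at the critical exponent.

## Appendix A: Preliminaries

We use the following standard facts [19]–[21]. In (F1)–(F3), $S_t$ is a sum of $t$ i.i.d. centered variables with variance $\varsigma^2$ and absolute value at most $M$, and $x>0$.

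- **(F1) Iterated logarithm.** $\limsup_t\pm S_t/\phi(t)=\varsigma$ almost surely.
- **(F2) Hoeffding and Bernstein.** $\mathbb P(\max_{k\le t}S_k\ge x)\le e^{-x^2/(2tM^2)}$ and $\mathbb P(S_t\ge x)\le e^{-x^2/(2t\varsigma^2+2Mx/3)}$.
- **(F3) Moderate deviations.** If $\varsigma>0$, $x_t/\sqrt t\to\infty$ and $x_t/t\to0$, then $\log\mathbb P(S_t\ge x_t)\sim-x_t^2/(2t\varsigma^2)$.
- **(F4) Ville.** A nonnegative martingale started at $1$ ever reaches $x$ with probability at most $1/x$.
- **(F5) Conditional Borel–Cantelli.** Let $(\mathcal F_k)$ be a filtration, $E_k\in\mathcal F_k$, and $p_k=\mathbb P(E_k|\mathcal F_{k-1})$. Almost surely on $\{\sum_kp_k=\infty\}$, we have $\sum_{j\le k}\mathbf 1_{E_j}\sim\sum_{j\le k}p_j$.

Both lower bounds use calibration only through the next lemma. It says that a belief rarely claims more evidence than the network has.

**Lemma 1.** *Suppose (1) holds. Fix $i$ and $\theta\ne\theta^\star$, use the pair $(\theta^\star,\theta)$, and let $O_t=\{D_t-\Delta_{i,t}(\theta)>t^{1/3}\}$. Then $\mathbb P^{\theta^\star}(O_t)=O(te^{-t^{1/3}})$. Consequently, a.s., $\Delta_{i,t}(\theta)\ge D_t-t^{1/3}$ for all large $t$.*

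*Proof.* We have $O_t=\{\mu_{i,t}(\theta)<e^{-L_t-t^{1/3}}\}$. On events determined by the seed and the signals up to time $t$, the density of $\mathbb P^{\theta^\star}$ with respect to $\mathbb P^\theta$ is $e^{L_t}$. So for every integer $k$,
$$\mathbb P^{\theta^\star}\big(O_t,\ k\le L_t<k+1\big)\le e^{k+1}\,\mathbb P^\theta\big(\mu_{i,t}(\theta)\le e^{-k-t^{1/3}}\big)\le Ce^{1-t^{1/3}}.$$
The increments of $L_t$ are bounded, so only $O(t)$ values of $k$ occur. Summing over them gives the bound, and Borel–Cantelli gives the last claim. ∎

## Appendix B: Proofs Pertaining to Section IV

We first analyze the digit channel.

**Lemma 2.** *Let $1/2\le\rho<1$. In an attempt that never ends, $J(r)\to\infty$ and*
$$J(r)\le\frac{\log\log\tau_r}{\log\lambda}+O(1),\qquad\tau_r\big(K-K^{[J(r)]}\big)=O(\tau_r^\rho).$$

*Proof.* Let $d=m-1$. Stage $j+1$ lasts $2(n-1)n^{2d}2^{d(Q_{j+1}-Q_j+1)}$ rounds. Since $Q_{j+1}-Q_j=(\lambda-1)\lambda^j+O(1)$, this length is of exact order
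$$x_j=2^{\lambda^j/((p+1)(1-\rho))}.$$
As $x_{j+1}/x_j\to\infty$, the index of the round in which stage $j+1$ ends is also of exact order $x_j$. Every stage is finite, so $J(r)\to\infty$.

Put $j=J(r)$. Round $r$ belongs to stage $j+1$, so $x_{j-1}=O(r)$ and $r=O(x_j)$. The first relation gives the bound on $J(r)$. The second, with (2), gives $\tau_r^{1-\rho}=O(2^{\lambda^j})=O(2^{Q_j})$. The last claim follows because $K-K^{[j]}\le n\nu2^{-Q_j}$. ∎

*Proof (Theorem 1).* **Step 1: calibration.** The inequality in (4) holds on every sample path. The candidate always receives mass at least $1/m$. Hence, for $\delta<1/m$, the event $\mu_{i,t}(\theta)\le\delta$ implies
$$\sup_{t'}L_{t'}(\theta',\theta)\ge\log\frac1{m\delta}\quad\text{for some }\theta'\ne\theta.$$
Each $e^{L_{t'}(\theta',\theta)}$ is a $\mathbb P^\theta$-martingale started at $1$. By (F4), the probability is at most $(m-1)m\delta$. For $\delta\ge1/m$, the bound $m^2\delta$ is trivial.

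**Step 2: the true candidate is eventually kept.** Condition (3) depends on the candidate, the round and the signals, but not on $\nu$.

If $\hat\theta\ne\theta^\star$, Assumption 1 provides an agent $v$ with
$$D_{v,t}(\hat\theta,\theta^\star)/t\to K_v(\hat\theta,\theta^\star)+K_v(\theta^\star,\hat\theta)>0\quad\text{a.s.} \tag{12}$$
So every attempt with a false candidate ends.

If $\hat\theta=\theta^\star$, then (F1) and $\rho>1/2$ show that (3) holds in only finitely many rounds. Attempt $\nu$ starts no earlier than round $\nu$, and the condition $\max\{K_v,\sigma_v\}\ge\nu$ fails for large $\nu$. Since the candidates cycle, a.s. some attempt with candidate $\theta^\star$ never ends.

**Step 3: lag and messages.** In that final attempt, for $\tau_{r+1}\le t<\tau_{r+2}$,
$$\Delta_{i,t}(\theta)\le tK-\Gamma_r(\theta)\le(\tau_{r+2}-\tau_r)K+\tau_r\big(K-K^{[J(r)]}\big)+M_r. \tag{13}$$
Each term is $O(t^\rho)$, by (2) and Lemma 2.

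Finitely many pulses precede the final attempt. During it, only the digit channel is used, and a directed edge carries at most $J(r)+1$ pulses through round $r$. Lemma 2 gives the message bound, since $1/\log\lambda=\kappa(m-1,p,\rho)$.

Finally, an agent with $K_v(\theta^\star,\theta)=0$ for all $\theta$ contributes only zero digits, and a zero sum is encoded by silence. This proves the last assertion. ∎

The lower bound rests on a deterministic lemma about describing a point of $\mathbb R^d$ by timed messages. Fix a finite alphabet $\mathcal A$. A *record* is a finite or infinite sequence
$$h=\big((k_1,a_1),(k_2,a_2),\dots\big),\qquad a_j\in\mathcal A,$$
where $k_1\le k_2\le\cdots$ are positive integers, each occurring finitely often. Entry $j$ represents a message sent at time $t_{k_j}$. Let $h|t$ consist of the entries with $t_{k_j}\le t$, and let $N_h(t)$ be their number.

**Lemma 3.** *Let $f_1,f_2,\dots$ be arbitrary maps from finite records to $\mathbb R^d$. For Lebesgue-almost every $x\in\mathbb R^d$, the following hold for every record $h$.*

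*(i) If $f_t(h|t)\to x$, then $h$ is infinite.*

*(ii) If $b>0$ is rational and $\|f_t(h|t)-x\|_\infty\le t^{-b}$ for all large $t$, then*
$$\liminf_{t\to\infty}\frac{N_h(t)}{\log\log t}\ge\left[\log\left(1+\frac1{d(p+1)b}\right)\right]^{-1}.$$

*Proof.* There are countably many finite records, and each yields at most one limit. Excluding these limits proves (i).

For (ii), fix rationals $b,\varepsilon>0$. Choose $\eta>0$ with $\eta|\mathcal A|\sum_{k\ge1}k^{-1-\varepsilon}\le1/2$. For a finite record $g$, define
$$w(g)=\prod_j\eta\,k_j^{-1-\varepsilon},\qquad T(g)=\big\lceil w(g)^{-1/(bd)}\big\rceil .$$
The records of length $j$ have total weight at most $2^{-j}$, so $\sum_gw(g)\le2$.

Let $X(g)$ be the closed cube with center $f_{T(g)}(g|T(g))$ and half-width $T(g)^{-b}$. Its volume is at most $2^dw(g)$. By Borel–Cantelli, almost every $x$ lies in only finitely many of these cubes. We take $x$ with this property for all rational $b,\varepsilon$, and with property (i).

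Let $h$ satisfy the hypothesis of (ii). By (i), it is infinite. Let $g_j$ consist of its first $j$ entries, and note that $T(g_j)\to\infty$. If $t_{k_{j+1}}>T(g_j)$, then $h|T(g_j)=g_j|T(g_j)$. For large $j$, the hypothesis then places $x$ in $X(g_j)$. This can happen only finitely often, so
$$t_{k_{j+1}}\le T(g_j)\quad\text{for all large }j. \tag{14}$$

Put $W_j=-\log w(g_j)$. Since $t_k\asymp k^{p+1}$, inequality (14) gives
$$W_{j+1}=W_j+(1+\varepsilon)\log k_{j+1}+\log\frac1\eta\le\lambda_\varepsilon W_j+O(1),\qquad\lambda_\varepsilon=1+\frac{1+\varepsilon}{d(p+1)b}.$$
Thus $W_j=O(\lambda_\varepsilon^j)$, and (14) yields $\log t_{k_{j+1}}=O(\lambda_\varepsilon^j)$.

For $j=N_h(t)$, we have $t<t_{k_{j+1}}$. Therefore $\log\log t\le N_h(t)\log\lambda_\varepsilon+O(1)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

*Proof (Theorem 2).* Write $q=(q_\theta)_{\theta\in\Theta'}$ for the free distributions, and let $x(q)=(K(\theta^\star,\theta))_{\theta\in\Theta'}$.

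The $\theta$-coordinate of $x(q)$ is a constant plus the relative entropy of $l_{v_\theta}(\cdot|\theta^\star)$ with respect to $q_\theta$. This is a smooth, strictly convex function of $q_\theta$ on the open simplex, with a single critical point. So $q\mapsto x(q)$ is a submersion outside a null set, and preimages of null sets are null.

Let $\omega$ comprise the seed and all signals. The likelihoods under $\theta^\star$ are fixed, so the $\mathbb P^{\theta^\star}$-law of $\omega$ does not depend on $q$.

Fix $\omega$. List the messages entering $\mathcal C$ as a record $h$, whose letters specify the link and the payload, ordering simultaneous messages by link. The likelihoods of the agents in $\mathcal C$ are fixed. Their behavior up to time $t$ therefore depends on $q$ only through $h|t$. Hence there are maps $f_t$, depending on $\omega$ but not on $q$, such that
$$f_t(h|t)=\Big(-\tfrac1t\log\mu_{i,t}(\theta)\Big)_{\theta\in\Theta'}.$$
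Infinite coordinates are replaced by zero. By Lemma 1, a.s. none occur for large $t$.

For each $\omega$, the implications of Lemma 3 hold at $x(q)$ and the realized record, for almost every $q$. They define a jointly measurable condition on $(q,\omega)$. By Fubini's theorem, for almost every $q$ they hold a.s.

Fix such a $q$. By Lemma 1 and (F1), a.s. $\Delta_{i,t}(\theta)\ge-O(\phi(t))$. Also, for large $t$,
$$\|f_t(h|t)-x(q)\|_\infty=\max_{\theta\in\Theta'}|\Delta_{i,t}(\theta)|/t .$$
Under the hypothesis of (i), this tends to zero, so $h$ is infinite. Under the hypothesis of (ii), it is eventually at most $t^{-b}$ for every rational $b\in(0,1-\rho)$. Apply Lemma 3(ii) and let $b\uparrow1-\rho$. ∎

*Proof (Corollary 1).* Almost every model satisfies Assumption 1. Apply Theorem 2 with $d=m-1$, and integrate over the fixed likelihoods. Taking $\mathcal C=\{i\}$ and summing over $i$ gives the total. For a directed edge of a tree, take $\mathcal C$ to be its receiving side. The upper bound is Theorem 1. ∎

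## Appendix C: Proofs Pertaining to Section VI

*Proof (Theorem 3).* By (10), the certificate (4) remains valid on every sample path. Calibration follows as in Step 1 of the proof of Theorem 1.

**Step 1: vetoes.** Since $k\sqrt{u_k}=o(u_k)$, (12) shows that every attempt with a false candidate ends.

Now take the candidate $\theta^\star$, and fix $v$ and $\theta$. By (F2) and (7), the probability that (8) holds for a given $k$ and some $r\in[r_k,r_{k+2}]$ is at most
$$2e^{-\eta k^2}+e^{-\eta\log^2k}$$
for a constant $\eta>0$. These bounds are summable, so a.s. (8) holds in only finitely many rounds. As before, some attempt with candidate $\theta^\star$ never ends.

**Step 2: alarms.** Let $A_k$ be the event that $D_{v,u_k}>\sigma_v\sqrt{2u_kh_k}$ for some $v$ and some pair $(\theta^\star,\theta)$. Since $\sigma_v^{[j]}\ge\sigma_v$, an alarm at checkpoint $k$ of the final attempt implies $A_k$.

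If $\sigma_v=0$, the deficit is identically zero. Otherwise, we apply Bernstein's inequality. Since $h_k^3/u_k\to0$, it gives
$$\mathbb P^{\theta^\star}(A_k)\le nm\exp\left(-\frac{h_k}{1+O(\sqrt{h_k/u_k})}\right)=O\left(\frac{k^{\beta-1}}{\log^4k}\right).$$
By (7),
$$\mathbb E^{\theta^\star}\sum_k\frac{\mathbf 1_{A_k}}{(\log u_k)^\beta}=O\left(\sum_k\frac1{k(\log k)^{4-2\beta}}\right)<\infty .$$
The random series is therefore a.s. finite. It follows that the number of alarms with $u_k\le t$ is $O((\log t)^\beta)$.

Each alarm costs at most two pulses per directed edge. The digit channel is counted as in Theorem 1. If $\beta=0$, there are finitely many alarms, so the assertion about uninformative agents carries over.

**Step 3: lag.** In the final attempt, $\sigma_v^{[J(r_k)]}\to\sigma_v$. Hence
$$U_k\le\max\Big\{D_{u_k}+n\sqrt{u_k},\ \big(\|\sigma\|_1+o(1)\big)\sqrt{2u_kh_k}\Big\}.$$
By (F1), $D_{u_k}\le(\|\sigma\|_2+o(1))\phi(u_k)$. By (7), $\sqrt{2u_kh_k}\sim\sqrt{1-\beta}\,\phi(u_k)$.

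Insert these bounds in (10) and (13), noting that $u_k\le t$. The other terms in (13) are $O(\sqrt t)$, by Lemma 2 and $p\le1$. This proves (11). ∎

*Proof (Theorem 4).* Write $\mathbb P=\mathbb P^{\theta^\star}$, $\Delta_t=\Delta_{i,t}(\theta)$ and $c=c_i(\theta)$. Assumption 1 gives $\|\sigma\|_1>0$. Lemma 1 and (F1) give $c\ge\|\sigma\|_2$ a.s.

Fix rationals $0<a<a_1<a_2<1$. Choose an integer $R\ge2$ such that
$$a_1-a>\frac2{\sqrt R},\qquad\frac{a_1^2R}{R-1}<a_2^2. \tag{15}$$
Let $T_k=R^k$ and $\varepsilon_k=k^{-a_2^2}$, and call $(T_{k-1},T_k]$ epoch $k$. Let $\mathcal F_k$ be generated by the seed and all signals up to $T_k$. Define
$$Z_k=\{\text{no message is sent in epoch }k\}\cap\{\Delta_{T_k}\le a\|\sigma\|_1\phi(T_k)\}.$$
We will show that, a.s.,
$$\mathbb P(Z_k^c\mid\mathcal F_{k-1})\ge\varepsilon_k\quad\text{for all large }k. \tag{16}$$

**Step 1: $Z_k$ is a product event.** Condition on $\mathcal F_{k-1}$. For each agent $v$, consider how it would behave if it received nothing during epoch $k$. Let $G_v$ be the event that it would then send nothing in that epoch. For $v=i$, also require that its resulting belief at $T_k$ satisfy the lag bound in $Z_k$.

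Given $\mathcal F_{k-1}$, the event $G_v$ depends only on the signals of $v$ during the epoch. Induction over the time-steps of the epoch shows that $Z_k=\bigcap_vG_v$.

**Step 2: likely silence allows all agents to be unlucky.** Define
$$H_v=\big\{D_{v,T_k}-D_{v,T_{k-1}}\ge a_1\sigma_v\phi(T_k)\big\}.$$
This event also depends only on the signals of $v$ during the epoch. If $\sigma_v=0$, it is certain. Otherwise, (F3) and $\log\log T_k\sim\log k$ give
$$\mathbb P(H_v)=k^{-a_1^2R/(R-1)+o(1)}.$$
By (15), $\mathbb P(H_v)\ge2\varepsilon_k$ for all $v$ and all large $k$.

Suppose that $\mathbb P(Z_k^c|\mathcal F_{k-1})<\varepsilon_k$ for such a $k$. Since $G_v^c\subseteq Z_k^c$, we get $\mathbb P(G_v\cap H_v|\mathcal F_{k-1})\ge\varepsilon_k$ for every $v$. Independence across agents gives
$$\mathbb P\Big(Z_k\cap\bigcap_vH_v\ \Big|\ \mathcal F_{k-1}\Big)\ge\varepsilon_k^n\ge k^{-n}. \tag{17}$$

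**Step 3: calibration rules this out.** By (F1), a.s. for all large $k$,
$$D_{T_{k-1}}\ge-2\|\sigma\|_1\phi(T_{k-1})\ge-\frac{2}{\sqrt R}\|\sigma\|_1\phi(T_k).$$
This condition is $\mathcal F_{k-1}$-measurable. When it holds and $k$ is large, the event in (17) implies
$$D_{T_k}-\Delta_{T_k}\ge\Big(a_1-a-\frac2{\sqrt R}\Big)\|\sigma\|_1\phi(T_k)>T_k^{1/3}.$$
Then (17) forces $\mathbb P(O_{T_k}|\mathcal F_{k-1})\ge k^{-n}$, where $O_t$ is the event of Lemma 1.

That lemma, however, gives
$$\mathbb E\sum_kk^n\,\mathbb P(O_{T_k}\mid\mathcal F_{k-1})=\sum_kk^n\,\mathbb P(O_{T_k})<\infty .$$
So a.s. $\mathbb P(O_{T_k}|\mathcal F_{k-1})<k^{-n}$ for all large $k$. This proves (16).

**Step 4: counting messages.** By (16) and (F5), a.s. at least $(1-o(1))k^{1-a_2^2}$ of the events $Z_j^c$, $j\le k$, occur.

On the event $\{c<a\|\sigma\|_1\}$, the lag bound in $Z_j$ holds for all large $j$. For these $j$, the event $Z_j^c$ means that a message is sent in epoch $j$. Taking $k=\lfloor\log t/\log R\rfloor$, we conclude that, a.s. on this event,
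$$\liminf_{t\to\infty}\frac{\log N(t)}{\log\log t}\ge1-a_2^2 .$$
This holds simultaneously for all rational triples $a<a_1<a_2$. On $\{c<\|\sigma\|_1\}$, let all three decrease to $c/\|\sigma\|_1$. ∎

*Proof (Corollary 2).* If $N(t)=O((\log t)^\beta)$, Theorem 4 forces $c_i(\theta)\ge\|\sigma\|_2$ and $c_i(\theta)\ge\sqrt{1-\beta}\,\|\sigma\|_1$. If $N(t)\le(\log t)^{o(1)}$, it forces $c_i(\theta)\ge\|\sigma\|_1$. Theorem 3 attains these bounds with parameters $\beta$ and $0$, respectively. ∎
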